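# Active Set Methods Without Anti-Zigzagging Rules: Complexity, and Convergence of the BFGS Method on Convex Linearly Constrained Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study active set methods for linearly constrained optimization that drop at most one constraint per iteration and contain no device against zigzagging. Degeneracy is allowed, provided the method does not cycle at a single point. The main result concerns the BFGS method with the classical dropping test based on predicted decreases. For a uniformly convex $C^2$ objective it converges R-linearly from any feasible point and any positive definite matrix. If the Hessian is Lipschitz at the solution, the distinct iterates converge Q-superlinearly. Neither bounds on the matrices nor strict complementarity are assumed.

We also treat nonconvex objectives that are bounded below and have a Lipschitz gradient. With a fixed model matrix, every dropping rule that respects the stopping tolerance $\varepsilon$ terminates in $O(\varepsilon^{-2})$ iterations, with a large constant depending on the constraints. The same holds for bounded, uniformly positive definite matrices that vary in a Lipschitz manner, if the gradient is bounded. An example shows that bounds on the matrices alone do not suffice.

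## 1. Introduction

An active set method minimizes a quadratic model of the objective with certain constraints held as equalities. It searches along the resulting direction and adds any constraint that stops the search. It must also decide when to drop a constraint. The classical test, which in various forms goes back to Rosen [20], Goldfarb [14], and Murtagh and Sargent [17], drops a constraint when the extra decrease predicted by the model is large relative to the decrease predicted without dropping. Together with a quasi-Newton update, this gives a very natural algorithm for linearly constrained problems.

The obstacle to a convergence proof is zigzagging. Every step may be cut short by a constraint, and Wolfe [22] showed that a method which drops too freely can then converge to a non-optimal point. The usual remedy is to change the algorithm, for example by taking account of nearly active constraints [19] or by inserting projections onto the feasible set [4,15]. Byrd and Shultz [3] found a particularly mild change, which is to forbid a drop directly after an addition. They assume nondegeneracy and conditions on the directions, which they obtain from uniform bounds on the model matrices. They point out that the unmodified test had no convergence theory, and they argue that theory ought to explain why zigzagging causes so little trouble in practice.

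Some of this has since been resolved. Du and Zhang [9,10] proved global convergence of Rosen's method, in which the model matrix is the identity; see also [8]. Complexity bounds are known for specially designed active set methods, such as those of Birgin and Martínez [1]. For BFGS without constraints, Powell [18] proved global convergence on convex functions, and superlinear convergence in the uniformly convex case, with no assumption on the matrices. Byrd and Nocedal [2] simplified and extended his analysis, and recent work gives explicit rates under linear equality constraints [23].

We know of no such theorem for the BFGS active set method with the unmodified test. The unconstrained theory shows that many of the directions are good, but a good direction may be blocked after an arbitrarily short step. Even uniform bounds on the matrices would not settle the matter, as we show by example.

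The main purpose of this paper is to prove that theorem. The proof has two ingredients.

The first is that every sufficiently long run of blocked steps contains a return to an earlier face which would be impossible if the gradient and the model matrix stayed fixed. This uses a comparison between the slope of a chord and the slopes of the steps, an idea found in the slope lemmas of Du and Zhang [8,10]. Our version involves a bounded number of iterations and holds for arbitrary matrices and any dropping rule. It therefore also yields a complexity bound.

The second is that, on most stretches of bounded length, the BFGS matrices assign nearly the same lengths to the steps taken, even if the matrices are unbounded.

Section 2 describes the algorithm and proves the results that hold for general dropping rules. Section 3 treats the BFGS method. Section 4 compares our conditions with others and gives the example.

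## 2. Convergence for General Constraint Dropping Rules

The problem is to minimize $f$ over
$$\Omega=\{x\in R^n: a_i^Tx\le b_i,\ i=1,\dots,m\},$$
where $\|a_i\|=1$ and $f$ is continuously differentiable on an open convex set containing $\Omega$. Unmarked norms are Euclidean, and $\|v\|_H^2=v^THv$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and $\Omega_1=\{x\in\Omega:f(x)\le f_1\}$.

A *working set* at $x$ is a set $W$ of constraints active at $x$ whose normals are linearly independent. The matrix of these normals is $A_W$, and $T_W=\{d:A_W^Td=0\}$.

**Algorithm 1.**

0) Choose $x_1\in\Omega$ and a working set $W_1$ at $x_1$. Set $k=1$.

1) Choose a symmetric positive definite $H_k$. Compute the minimizer $p_k$ of the model $g_k^Td+\frac12d^TH_kd$ on $T_{W_k}$, and the multipliers $\lambda_k$ given by $H_kp_k+g_k+A_{W_k}\lambda_k=0$. Stop if $p_k=0$ and $\lambda_k\ge0$.

2) According to the dropping rule, either *keep* the working set, putting $V_k=W_k$, or *drop* one constraint $i$ with $\lambda_k^{(i)}<0$, putting $V_k=W_k\setminus\{i\}$. Keeping requires $p_k\ne0$. Let $d_k$ minimize the model on $T_{V_k}$.

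3) Let $\bar\alpha_k\in[0,\infty]$ be the largest feasible steplength along $d_k$. Find $\alpha_k\le\bar\alpha_k$ by a linesearch, and set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

4) Choose a working set $W_{k+1}\supseteq V_k$ at $x_{k+1}$. If $\alpha_k=\bar\alpha_k$, it must contain a constraint $j$ with $a_j^Td_k>0$. Increase $k$ and go to 1).

A step is *blocked* if $\alpha_k=\bar\alpha_k$, and *free* otherwise. A blocked step with $\bar\alpha_k=0$ is *null*. If the algorithm stops, it does so at a Kuhn-Tucker point. Statements about limits refer to runs that do not stop.

Put $\rho_k=\|p_k\|_{H_k}$ and $\sigma_k=\|d_k\|_{H_k}$. The definitions give
$$-g_k^Tz=p_k^TH_kz\quad(z\in T_{W_k}),\qquad -g_k^Tz=d_k^TH_kz\quad(z\in T_{V_k}).\tag{2.1}$$
In particular, $-g_k^Ts_k=\alpha_k\sigma_k^2=\sigma_k\|s_k\|_{H_k}$.

**Assumptions:**

1. Constants $0<\gamma<\frac12$, $\gamma<\beta<1$ and $0<\tau\le\tau'<1$ are fixed. The linesearch tries $\min\{1,\bar\alpha_k\}$ first, and takes the first acceptable trial. An acceptable step satisfies
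$$f_k-f_{k+1}\ge\gamma\alpha_k\sigma_k^2=\gamma\sigma_k\|s_k\|_{H_k}.\tag{2.2}$$
In a *backtracking* search this is the only requirement, and each trial is between $\tau$ and $\tau'$ times the preceding one. In a *Wolfe* search a free step must also satisfy $g_{k+1}^Td_k\ge-\beta\sigma_k^2$. Either search may be used.

2. The algorithm does not cycle: no pair $(x_k,W_k)$ occurs twice.

These assumptions are regarded as part of Algorithm 1. Steps that are not null decrease $f$, so assumption 2 only excludes cycling at a fixed point, of the kind familiar from the simplex method.

To compute the effect of dropping constraint $i$, let $v$ minimize $\|v\|_{H_k}$ subject to $A_{W_k}^Tv=e_i$. Then $v$ is $H_k$-orthogonal to $T_{W_k}$, and $g_k^Tv=-\lambda_k^{(i)}$. Hence $d_k=p_k+\lambda_k^{(i)}v/\|v\|_{H_k}^2$, and
$$\sigma_k^2=\rho_k^2+\Gamma_k^{(i)},\qquad
\Gamma_k^{(i)}=\frac{(\lambda_k^{(i)})^2}{\|v\|_{H_k}^2}=\frac{(\lambda_k^{(i)})^2}{[(A_{W_k}^TH_k^{-1}A_{W_k})^{-1}]_{ii}}.\tag{2.3}$$
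Also $a_i^Td_k<0$. Thus step $k$ cannot be null if $W_k$ contains all the active constraints. For nondegenerate problems, assumption 2 is automatic with this choice of $W_k$.

The model predicts a decrease $\frac12\rho_k^2$ from keeping, and a further decrease $\frac12\Gamma_k^{(i)}$ from dropping $i$. We define the *promise* of iteration $k$ by
$$\pi_k=\rho_k^2\ \text{ if it keeps},\qquad \pi_k=\Gamma_k^{(i)}\ \text{ if it drops } i.$$
In both cases $\pi_k\le\sigma_k^2$. Let $\Gamma_k$ be the value of $\Gamma_k^{(i)}$ for a most negative multiplier, with $\Gamma_k=0$ if $\lambda_k\ge0$.

**Ratio Condition**

> There is a constant $\theta\in(0,1]$ such that $\pi_k\ge\theta\max\{\rho_k^2,\Gamma_k\}$ for all $k$.

The classical test selects, among the negative multipliers, either the most negative one or the one with largest $\Gamma_k^{(i)}$. It drops that constraint exactly when $\Gamma_k^{(i)}\ge c_0\rho_k^2$, for a fixed $c_0>0$. Both versions satisfy the ratio condition with $\theta=\min\{c_0,1/c_0\}$. The condition makes no reference to earlier iterations, and it permits a drop at every step.

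We measure optimality by
$$\chi(x)=\min\Big\{\Big\|\nabla f(x)+\sum_{i\text{ active at }x}u_ia_i\Big\|:u\ge0\Big\}.$$
This function vanishes exactly at Kuhn-Tucker points. It is lower semicontinuous on $\Omega$, since constraints active near a point are active at that point.

Choose $\nu\ge1$ so that each system $A_W^Tv=e_i$, with $W$ independent and $i\in W$, has a solution of norm at most $\nu$. Then
$$\rho_k^2\ge\frac{\|g_k+A_{W_k}\lambda_k\|^2}{\|H_k\|},\qquad \Gamma_k^{(i)}\ge\frac{(\lambda_k^{(i)})^2}{\nu^2\|H_k\|}.\tag{2.4}$$
Replacing negative multipliers by zero gives $\chi(x_k)\le\|H_k\|^{1/2}(\rho_k+n\nu\Gamma_k^{1/2})$. The ratio condition therefore implies
$$\pi_k\ge\frac{\theta\,\chi(x_k)^2}{(1+n\nu)^2\|H_k\|}\tag{2.5}$$
at every iteration, and
$$\sigma_k^2\ge(1+\theta)\rho_k^2\tag{2.6}$$
at every iteration that drops.

The following two lemmas hold for any dropping rule and any matrices. The first is a standard fact about linesearches.

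**Lemma 1** If step $k$ is free and $\alpha_k<1$, there is a $t\in(0,\alpha_k/\tau]$ with $x_k+td_k\in\Omega_1$ and
$$(\nabla f(x_k+td_k)-g_k)^Td_k\ge(1-\beta)\sigma_k^2.$$
Consequently, if $\nabla f$ has Lipschitz constant $L>0$ on $\Omega_1$, every free step satisfies
$$\alpha_k\ge\min\Big\{1,\frac{\tau(1-\beta)\sigma_k^2}{L\|d_k\|^2}\Big\}.\tag{2.7}$$

*Proof.* For a Wolfe search take $t=\alpha_k$. For backtracking, let $\psi(t)=f(x_k+td_k)-f_k+\gamma t\sigma_k^2$. Then $\psi(0)=0$ and $\psi'(0)<0$, while $\psi$ is positive at the last rejected trial, which is at most $\alpha_k/\tau$. The first positive zero of $\psi'$ has the required properties. Inequality (2.7) follows from $Lt\|d_k\|^2\ge(1-\beta)\sigma_k^2$. ∎

Let $P\le2^m$ be the number of linearly independent sets of constraints, including the empty set, and put
$$N=(n+1)2^P.$$

**Lemma 2** Any $N$ consecutive blocked iterations include an iteration $k$ that drops and a non-null iteration $j$ such that
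$$\sigma_j\|s_j\|_{H_j}\le\rho_k\|s_j\|_{H_k}+(g_k-g_j)^Ts_j,\tag{2.8}$$
and such that $\sigma_i\ge\sigma_k$ for all $i$ between $j$ and $k$ inclusive.

*Proof.* A blocked iteration does not decrease the size of the working set, and it increases the size if it keeps. So at most $n$ of the $N$ iterations keep. Since $N-n>(n+1)(2^P-1)$, there are $2^P$ consecutive iterations that all drop.

We claim that a stretch of at least $2^q$ consecutive iterations, in which at most $q$ different working sets occur, contains indices $k\ne k'$ with $W_k=W_{k'}$ and $\sigma_i\ge\sigma_k$ for all $i$ between them inclusive. For $q=0$ there is no such stretch. For $q>0$, choose $k$ to minimize $\sigma_k$ over the stretch. If $W_k$ occurs at another index, we are done. Otherwise one side of $k$ has at least $2^{q-1}$ iterations and at most $q-1$ working sets, and induction applies.

Apply the claim to the $2^P$ dropping iterations. Let $z$ be the sum of the $s_j$ over $\min\{k,k'\}\le j<\max\{k,k'\}$. Since $W_k=W_{k'}$, we have $z\in T_{W_k}$, and $z\ne0$ by assumption 2. By (2.1),
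$$\sum_j(-g_k^Ts_j)=p_k^TH_kz\le\rho_k\|z\|_{H_k}\le\sum_j\rho_k\|s_j\|_{H_k}.$$
Thus $-g_k^Ts_j\le\rho_k\|s_j\|_{H_k}$ for some non-null $j$ in this range. Since $-g_j^Ts_j=\sigma_j\|s_j\|_{H_j}$, this is (2.8). ∎

If the gradient and the matrix were constant, (2.8) would give $\sigma_k\le\rho_k$, contrary to (2.3). So one of them must change appreciably. In the rest of this section we restrict the matrices by requiring
$$\kappa^{-1}I\preceq H_k\preceq\kappa I\ \text{ for all }k,\qquad \|H_{k+1}-H_k\|\le\omega(\|s_k\|)\ \text{ for blocked steps},\tag{2.9}$$
where $\omega(t)\to\omega(0)=0$ as $t\to0$. This covers a constant matrix, and Newton's method with a bounded, uniformly continuous and uniformly positive definite Hessian. It also covers any update that respects the bounds and is skipped on blocked steps.

**Theorem 1** Suppose (2.9) holds. For any dropping rule, each cluster point $x_*$ of Algorithm 1 is the limit of a subsequence along which $\pi_k\to0$. If the ratio condition holds, every cluster point is a Kuhn-Tucker point.

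*Proof.* Suppose the first assertion fails. Then there are $\varepsilon,r>0$ such that $\sigma_k^2\ge\pi_k\ge\varepsilon^2$ for all large $k$ with $\|x_k-x_*\|\le r$. For these $k$, (2.2) gives
$$f_k-f_{k+1}\ge\gamma\varepsilon\|s_k\|/\sqrt\kappa.$$
Since $f_k$ decreases to $f(x_*)$, there is a large $k$ with $\|x_k-x_*\|<r/2$ and $f_k-f(x_*)<\gamma\varepsilon r/(2\sqrt\kappa)$. By induction all later iterates stay within $r$ of $x_*$, and $\sum\|s_k\|<\infty$. Hence $x_k\to x_*$. Also $\alpha_k\to0$, because $\|d_k\|\ge\varepsilon/\sqrt\kappa$.

For a free step with $k$ large, Lemma 1 gives a point within $\|s_k\|/\tau$ of $x_k$ whose gradient differs from $g_k$ by at least $(1-\beta)\varepsilon/\sqrt\kappa$. By continuity of $\nabla f$, this happens only finitely often. So all late steps are blocked, and $H_{k+1}-H_k\to0$.

Now apply Lemma 2 to later and later stretches, and divide (2.8) by $\|s_j\|_{H_j}$. We obtain dropping iterations $k\to\infty$ with
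$$\sigma_k\le\sigma_j\le(1+o(1))\rho_k+o(1).$$
Since $\rho_k\le\sigma_k\le\sqrt\kappa\|g_k\|$, it follows that $\pi_k=\sigma_k^2-\rho_k^2\to0$ along these iterations, a contradiction.

The second assertion follows from (2.5) and the lower semicontinuity of $\chi$. ∎

In computation the stopping test of step 1) is replaced by
$$\|g_k+A_{W_k}\lambda_k\|\le\varepsilon\quad\text{and}\quad\lambda_k^{(i)}\ge-\varepsilon\ \text{ for all } i\in W_k.\tag{2.10}$$
We say that a dropping rule *respects the tolerance* if it keeps only when the first inequality fails, and drops $i$ only when $\lambda_k^{(i)}<-\varepsilon$. Until (2.10) holds, at least one such choice is available. The rule may choose among them in any way.

**Theorem 2** Suppose that on $\Omega_1$ we have $f\ge f_{\rm low}$ and that $\nabla f$ has Lipschitz constant $L>0$ there. Suppose (2.9) holds with $\omega(t)=\Lambda t$. If $\Lambda=0$, put $L'=L$. If $\Lambda>0$, assume also that $\|\nabla f\|\le\bar g$ on $\Omega_1$, and put $L'=L+\kappa\Lambda\bar g$. Then for any dropping rule, any $N$ consecutive iterations of Algorithm 1 satisfy
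$$f_l-f_{l+N}\ge c\min_{l\le k<l+N}\pi_k,\qquad c=\gamma\min\Big\{1,\frac{\tau(1-\beta)}{2\kappa L'}\Big\}.\tag{2.11}$$
Any rule that respects the tolerance reaches (2.10) within
$$N\Big(1+\frac{\kappa\nu^2(f_1-f_{\rm low})}{c\,\varepsilon^2}\Big)$$
iterations. Any rule satisfying the ratio condition reaches $\chi(x_k)\le\varepsilon$ within the same bound, with $\nu^2$ replaced by $(1+n\nu)^2/\theta$.

*Proof.* If one of the $N$ steps is free, (2.11) follows from (2.2), (2.7) and $\sigma_k^2\ge\|d_k\|^2/\kappa$.

Otherwise take $j$ and $k$ from Lemma 2, and let $\ell$ be the length of the path of iterates between $x_j$ and $x_k$. Then $\|g_k-g_j\|\le L\ell$ and $\|H_k-H_j\|\le\Lambda\ell$, so $\|s_j\|_{H_k}\le(1+\kappa\Lambda\ell)\|s_j\|_{H_j}$. Dividing (2.8) by $\|s_j\|_{H_j}$ and using $\rho_k\le\sqrt\kappa\|g_k\|$, we get
$$\sigma_k-\rho_k\le\sigma_j-\rho_k\le\sqrt\kappa\,L'\ell.$$
Every step of this path has $\sigma_i\ge\sigma_k$. By (2.2), the decrease along it is at least
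$$\frac{\gamma\sigma_k\ell}{\sqrt\kappa}\ge\frac{\gamma\sigma_k(\sigma_k-\rho_k)}{\kappa L'}\ge\frac{\gamma(\sigma_k^2-\rho_k^2)}{2\kappa L'}=\frac{\gamma\pi_k}{2\kappa L'}.$$
This proves (2.11).

By (2.4), a rule that respects the tolerance has $\pi_k\ge\varepsilon^2/(\kappa\nu^2)$ until it stops. Summing (2.11) over disjoint stretches gives the first bound. The second follows in the same way from (2.5). ∎

The exponent 2 cannot be lowered, even for steepest descent without constraints [5].

## 3. The BFGS Method

In this section $f$ is convex and twice continuously differentiable, and $\Omega_1$ is bounded. Thus $\Omega_1$ is compact and convex, and $\nabla^2f\preceq LI$ there for some $L>0$. Let $f_*$ be the optimal value, and put
$$G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad y_k=g_{k+1}-g_k=G_ks_k.$$
The BFGS update is
$$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{3.1}$$
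When $y_k^Ts_k>0$ it preserves positive definiteness, and we have the standard relations [18,2]
$$\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k+L-\frac{\|H_kd_k\|^2}{\sigma_k^2},\qquad
\frac{\det H_{k+1}}{\det H_k}=\frac{y_k^Ts_k}{s_k^TH_ks_k}.\tag{3.2}$$

The update can change the matrix substantially however short the step is, so (2.9) is not available. In its place we use the function
$$\Phi(H,G)=2\ln\det\frac{H+G}{2}-\ln\det H-\ln\det G=\sum_{i=1}^n\ln\frac{(1+t_i)^2}{4t_i}\ \ge0,$$
where the $t_i$ are the eigenvalues of $G^{-1}H$. This is twice the S-divergence studied by Sra [21].

The use of a potential follows Byrd and Nocedal [2]. That the update moves the $t_i$ toward one is due to Fletcher [11], and the related potential $\sum|\ln t_i|$ appears in [24]. We need two properties of $\Phi$: it is Lipschitz in $G$ uniformly in $H$, and its decrease controls the change in $H$.

For the first property, the gradient of $\Phi$ with respect to $G$ is $2(H+G)^{-1}-G^{-1}$, which lies between $-G^{-1}$ and $G^{-1}$. Hence
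$$|\Phi(H,G')-\Phi(H,G)|\le\frac n\mu\|G'-G\|\qquad\text{if }G,G'\succeq\mu I\succ0.\tag{3.3}$$
The next lemma gives the second.

**Lemma 3** Let $H$ and $G$ be positive definite, let $s\ne0$, and let $H_+$ be the BFGS update of $H$ with $y=Gs$. Put $M=H+G$ and
$$\eta=\|(H-G)s\|_{M^{-1}}/\|s\|_M.$$
Then $\Phi(H_+,G)\le\Phi(H,G)-\eta^2$. If $\eta\le\frac13$, then also
$$\tfrac12\le\frac{s^THs}{s^TGs}\le2,\qquad -15\eta M\preceq H_+-H\preceq15\eta M.\tag{3.4}$$

*Proof.* The assertions are invariant under linear changes of variables and under scaling of $s$. So assume $G=I$ and $\|s\|=1$. Put $h=Hs=Ms-s$, $q=s^THs$, and $t=s^TM^{-1}s<1$. Then
$$s^TMs=1+q,\qquad s^TM^{-1}h=1-t,\qquad h^TM^{-1}h=q-1+t.$$
Since $H_++I=M+ss^T-hh^T/q$, the formula for the determinant of a rank two change gives
$$\frac{\det(H_++I)}{\det M}=(1+t)\Big(1-\frac{q-1+t}{q}\Big)+\frac{(1-t)^2}{q}=\frac{2(1-t)}q.$$
Also $\det H_+/\det H=1/q$. Writing $r=(H-I)s=Ms-2s$, we find
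$$\eta^2=\frac{r^TM^{-1}r}{1+q}=1-\frac{4(1-t)}{1+q}.$$
The Cauchy-Schwarz inequality gives $t\ge1/(1+q)$, that is, $(1-t)/q\le1/(1+q)$. Therefore
$$\exp\big(\Phi(H_+,I)-\Phi(H,I)\big)=\frac{4(1-t)^2}{q}\le\frac{4(1-t)}{1+q}=1-\eta^2,$$
which proves the first assertion.

Next, $|q-1|=|s^Tr|\le\eta(1+q)$. For $\eta\le\frac13$ this gives $\frac12\le q\le2$ and $|q-1|\le3\eta$. Let $\|v\|_M=1$, $u=s^Tv$ and $w=r^Tv$. Then $|u|\le1$ and $|w|\le\sqrt3\,\eta$, so
$$|v^T(H_+-H)v|=\frac{|(q-1)u^2-2uw-w^2|}{q}\le2(3\eta+2\sqrt3\,\eta+3\eta^2)\le15\eta.\qquad∎$$

From here through Theorem 3 we impose the following.

**Uniformly Convex BFGS Conditions**

> There is a $\mu>0$ with $\nabla^2f\succeq\mu I$ on $\Omega_1$. The dropping rule satisfies the ratio condition. The matrix $H_1$ is any symmetric positive definite matrix, (3.1) is applied after every non-null step, and $H_{k+1}=H_k$ after a null step.

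Divide the iterations into consecutive *blocks* of length $N$. Let $\eta_k$ be the quantity of Lemma 3 for $H_k,G_k,s_k$, with $\eta_k=0$ for a null step. Put $\delta=\theta/(180N)$. Call a block *calm* if $\eta_k\le\delta$ and $\|G_{k+1}-G_k\|\le\mu\delta$ for every $k$ in it.

**Lemma 4** Under the uniformly convex BFGS conditions, the fraction of the first $T$ blocks that are calm tends to one as $T\to\infty$. Moreover there is a $c_1>0$ such that each calm block contains a non-null iteration $j$ for which the total decrease in $f$ over the block is at least $c_1\sigma_j^2$.

*Proof.* Uniform convexity and $f_{k+1}\le f_k$ give $-g_k^Ts_k\ge\frac\mu2\|s_k\|^2$. So by (2.2),
$$f_k-f_{k+1}\ge\tfrac12\gamma\mu\|s_k\|^2.\tag{3.5}$$
Thus $s_k\to0$, and $G_{k+1}-G_k\to0$ by uniform continuity of the Hessian on $\Omega_1$. Lemma 3 and (3.3) yield
$$\Phi(H_{K+1},G_{K+1})+\sum_{k\le K}\eta_k^2\le\Phi(H_1,G_1)+\frac n\mu\sum_{k\le K}\|G_{k+1}-G_k\|.\tag{3.6}$$
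The right side is $o(K)$. Hence $\eta_k>\delta$ for only $o(K)$ indices $k\le K$, which proves the first assertion.

Consider a calm block, and put $M_i=H_i+G_i\succeq\mu I$. By (3.4), $M_{i+1}-M_i$ lies between $-16\delta M_i$ and $16\delta M_i$. Since $(1-16\delta)^N\ge\frac12$, we have $M_i\preceq2M_j$ for any $i,j$ in the block. Summing (3.4) then gives
$$H_k-H_j\preceq30N\delta\,M_j$$
for any $j,k$ in the block, in either order. If $j$ is non-null, (3.4) also gives $s_j^TM_js_j\le3s_j^TH_js_j$. Hence
$$\|s_j\|_{H_k}^2\le(1+\tfrac12\theta)\|s_j\|_{H_j}^2,\qquad\|s_j\|_{H_j}^2\ge\tfrac12\mu\|s_j\|^2.\tag{3.7}$$

If the block has a free step $j$, then (2.7) and (3.7) give $\alpha_j\ge\min\{1,\tau(1-\beta)\mu/(2L)\}$. The second assertion then follows from (2.2).

Otherwise take $j$ and $k$ from Lemma 2. By (2.6), $\rho_k\le\sigma_j/\sqrt{1+\theta}$. Put $\zeta=\sqrt{(1+\theta/2)/(1+\theta)}<1$. Then (2.8) and (3.7) give
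$$(1-\zeta)\sqrt{\mu/2}\;\sigma_j\le\|g_k-g_j\|\le L\sum_i\|s_i\|,$$
where the sum is over the block. By (3.5), the decrease over the block is at least $\frac{\gamma\mu}{2N}\big(\sum_i\|s_i\|\big)^2$, which is at least a fixed multiple of $\sigma_j^2$. ∎

We can now prove the main result.

**Theorem 3** Suppose $f$ is convex and $C^2$, $\Omega_1$ is bounded, and the uniformly convex BFGS conditions hold. Let $x_*$ be the solution. Then Algorithm 1 either stops at $x_*$ or has the following properties.

(a) The iterates converge to $x_*$ R-linearly.

(b) Suppose in addition that $\|\nabla^2f(x)-\nabla^2f(x_*)\|=O(\|x-x_*\|)$. Then $H_k$ and $H_k^{-1}$ are bounded. All sufficiently late non-null iterations keep their working set and take a free step with $\alpha_k=1$. Along the non-null iterations,
$$\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0.$$

(c) Suppose, in addition to the hypothesis of (b), that the normals active at $x_*$ are independent and that $W_k$ is the full active set for large $k$. Then $W_k$ is eventually constant, and the whole sequence converges Q-superlinearly.

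*Proof.* We use the following consequence of uniform convexity. If a vector $w$ satisfies $w^T(x_*-x_k)\le g_k^T(x_*-x_k)$, then
$$f_k-f_*\le-w^T(x_*-x_k)-\tfrac12\mu\|x_*-x_k\|^2\le\frac{\|w\|^2}{2\mu}.\tag{3.8}$$
The vector whose norm defines $\chi(x_k)$ has this property, so $\chi(x_k)^2\ge2\mu(f_k-f_*)$. Also, summing (3.2) gives
$$\operatorname{tr}H_{K+1}+\sum_{k\le K,\ s_k\ne0}\frac{\|H_kd_k\|^2}{\sigma_k^2}\le\operatorname{tr}H_1+LK.\tag{3.9}$$

First we prove convergence. Suppose $f_k-f_*$ stays above a positive constant. By (3.9), $\|H_j\|=O(j)$, so (2.5) bounds $\sigma_j^2$ below by a positive multiple of $1/j$. By Lemma 4, block number $T$, if it is calm, decreases $f$ by at least a fixed multiple of $1/T$. The reciprocals of a set of integers of density one have a divergent sum, which contradicts $f_k\ge f_*$. Thus $f_k\to f_*$. Since
$$f_k-f_*\ge\tfrac12\mu\|x_k-x_*\|^2,\tag{3.10}$$
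we get $x_k\to x_*$.

Next we obtain the rate. For large $k$, every constraint active at $x_k$ is active at $x_*$, so
$$z_k:=x_*-x_k\in T_{W_k}\subseteq T_{V_k}.\tag{3.11}$$
By (2.1) we may then take $w=-H_kd_k$ in (3.8), obtaining $\|H_kd_k\|^2\ge2\mu(f_k-f_*)$.

By (3.9), at most $T/4+O(1)$ of the first $T$ blocks contain a non-null iteration with $\|H_kd_k\|^2>4NL\sigma_k^2$. So for large $T$, at least half of the first $T$ blocks are calm, contain no such iteration, and satisfy (3.11) throughout. For each of these blocks, the index $j$ of Lemma 4 has
$$\sigma_j^2\ge\frac{\mu}{2NL}(f_j-f_*).$$
As $f_k$ never increases, each of them divides $f_k-f_*$ by at least $1+c_1\mu/(2NL)$. Together with (3.10), this proves (a).

For (b), write $g_*=\nabla f(x_*)$ and $G_*=\nabla^2f(x_*)$. By (a), $\sum\|G_k-G_*\|<\infty$, so the right side of (3.6) is bounded. The eigenvalue formula for $\Phi$ shows that $H_k$ and $H_k^{-1}$ are bounded. Moreover $\eta_k\to0$, which gives the condition of Dennis and Moré [7]:
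$$(H_k-G_*)d_k=o(\|d_k\|)\quad\text{along the non-null iterations}.\tag{3.12}$$

As in [3], call $V_k$ *deficient* if $g_*$ is not in the range of $A_{V_k}$. We show that $V_k$ is not deficient at late non-null iterations. Let $\varphi(x)=g_*^T(x-x_*)$, which is nonnegative on $\Omega$, and let $k$ be large.

- If $V_k$ is not deficient, then $g_*\perp T_{V_k}$. By (3.11), $\varphi(x_k)=\varphi(x_{k+1})=0$.
- If $V_k$ is deficient, the projection of $g_k$ on $T_{V_k}$ is bounded away from zero, because there are finitely many sets. By (2.1) and the bounds on the matrices, so is $\sigma_k$. Thus $g_*^Td_k\le-\sigma_k^2+\|g_k-g_*\|\,\|d_k\|<0$.

Lemma 4 provides non-null iterations $j\to\infty$ with $\sigma_j\to0$. These are eventually not deficient, so $\varphi(x_k)=0$ for some $k$ as large as we please. From such a point a deficient set can only produce a null step, since $\varphi$ cannot become negative. By induction $\varphi$ vanishes at all later iterates, and no later non-null iteration is deficient.

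Now let $k\to\infty$ through the non-null iterations. Then $z_k\ne0$, since $f_{k+1}<f_k$. Put $v_k=d_k-z_k\in T_{V_k}$. We have $g_*^Tv_k=0$ and $g_k=g_*-G_*z_k+o(\|z_k\|)$. By (2.1) and (3.12),
$$0=v_k^T(g_k+H_kd_k)=v_k^TG_*v_k+\|v_k\|\,o(\|z_k\|+\|d_k\|).$$
Since $\|d_k\|\le\|z_k\|+\|v_k\|$, it follows that
$$d_k=z_k+o(\|z_k\|).\tag{3.13}$$
Using both parts of (2.1), together with (3.11) and (3.13), we get
$$\rho_k\|z_k\|_{H_k}\ge-g_k^Tz_k=d_k^TH_kz_k=(1-o(1))\,\sigma_k\|z_k\|_{H_k}.$$
By (2.6), late non-null iterations therefore cannot drop.

Thus every late iteration that drops is null, and hence blocked. So $|W_k|$ is eventually nondecreasing, and it increases at each late blocked iteration that is not null. There can be only finitely many of these, so all late non-null steps are free.

Finally, (3.12) and $d_k\to0$ give, uniformly for $0<t\le\min\{1,\bar\alpha_k\}$,
$$f(x_k+td_k)-f_k=-t\sigma_k^2\big(1-\tfrac12t+o(1)\big),\qquad
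\nabla f(x_k+td_k)^Td_k=-\sigma_k^2\big(1-t+o(1)\big).$$
Since $\gamma<\frac12$, the first trial is eventually acceptable in either linesearch. As the step is free, $\alpha_k=1$. Then (3.13) completes the proof of (b).

Under the hypotheses of (c) there are no late null steps. By (b), $W_k\subseteq W_{k+1}$ for all large $k$, so $W_k$ is eventually constant and the limit in (b) holds along the whole sequence. ∎

Note that the working set settles in (c) even if some multipliers at the solution are zero.

If $f$ is merely convex, a blocked step need not have $y_k^Ts_k>0$, and it is natural to skip the update on such steps. For that variant, Theorem 1 combines with Powell's argument [18] to give global convergence.

**Theorem 4** Suppose $f$ is convex and $C^2$, and $\Omega_1$ is bounded. Let Algorithm 1 use a Wolfe search and a rule satisfying the ratio condition. Let $H_1$ be any symmetric positive definite matrix, apply (3.1) after free steps, and put $H_{k+1}=H_k$ after blocked steps. Then the algorithm stops at a solution, or $f_k\to f_*$.

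*Proof.* A free step has $y_k^Ts_k\ge(1-\beta)\alpha_k\sigma_k^2>0$, so the update is defined. If there are finitely many free steps, (2.9) holds with $\omega=0$. The iterates have a cluster point, and by Theorem 1 and convexity it is a solution.

Otherwise let $k_1<k_2<\cdots$ be the free steps, and suppose $f_k-f_*$ is bounded away from zero. Then so is $\chi(x_k)$, since convexity gives $f_k-f_*\le\chi(x_k)\operatorname{diam}\Omega_1$. By (3.2), $\|H_{k_j}\|\le\operatorname{tr}H_1+Lj$. Thus (2.2) and (2.5) imply $\sum_j\alpha_{k_j}/j<\infty$. By Kronecker's lemma the arithmetic mean of $\alpha_{k_1},\dots,\alpha_{k_J}$ tends to zero, and hence so does the geometric mean. But (3.2) also gives
$$\det H_1\prod_{j\le J}\frac{1-\beta}{\alpha_{k_j}}\le\det H_{k_J+1}\le(\operatorname{tr}H_1+LJ)^n.$$
So the geometric mean has lower limit at least $1-\beta$, a contradiction. ∎

## 4. Comparison with Other Dropping Conditions

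In Rosen's method $H_k=I$, and the constraint with the most negative multiplier is dropped when that multiplier exceeds a fixed multiple of $\|p_k\|$ in size. Here $(\lambda_k^{(i)})^2/\nu^2\le\Gamma_k^{(i)}\le(\lambda_k^{(i)})^2$, so the ratio condition holds. For our linesearches, Theorem 1 thus recovers the convergence established by Du and Zhang [10], and Theorem 2 adds a complexity bound.

The freest rule drops a constraint whenever a multiplier is negative. This is the kind of rule that fails in Wolfe's example [22]. If "negative" is read as "below $-\varepsilon$", the rule respects the tolerance and Theorem 2 applies. Even when the gradient is only continuous, Theorem 1 and (2.4) show that a bounded run satisfying (2.9) must reach (2.10). So the tolerance already present in a stopping test is enough to prevent false convergence. This supplies part of the explanation sought in [3].

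The full step condition of [3] restricts the dropping rule after a blocked step, and it allows any matrices with uniform bounds. Condition (2.9) instead restricts the change of matrix at a blocked step. The following example shows that the two restrictions cannot both be removed.

**Theorem 5** There is a nondegenerate linear program with the following property. For each $\theta\in(0,1]$ there are three positive definite matrices such that Algorithm 1, using them cyclically from a suitable starting point, converges to a non-optimal point under every rule satisfying the ratio condition with constant $\theta$.

*Proof.* Minimize $\xi_1+\xi_2+\xi_3-\xi_4$ subject to $\xi_1,\xi_2,\xi_3\ge0$ and $\xi_4\le1$. Fix $R>2+4/\theta$. Consider a point $(r,0,0,u)$ with $0<r\le1$ and $u+r/R<1$, with working set $\{2,3\}$, and use
$$H=\begin{pmatrix}R&2R-2&0&0\\2R-2&4R-6&0&0\\0&0&1&0\\0&0&0&R\end{pmatrix}.$$
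The leading $2\times2$ block has determinant $2R-4>0$, so $H$ is positive definite. Direct calculation gives
$$p=(-\tfrac1R,0,0,\tfrac1R),\quad\lambda^{(2)}=\tfrac2R-1,\quad\lambda^{(3)}=1,\quad\rho^2=\tfrac2R,\quad\Gamma^{(2)}=\tfrac12-\tfrac1R.$$
Since $\rho^2<\theta\Gamma^{(2)}$, constraint 2 must be dropped, and then $d=(-1,\frac12,0,\frac1R)$. The first trial $\bar\alpha=r$ is accepted. It leads to $(0,r/2,0,u+r/R)$, with working set $\{1,3\}$.

This is the original situation with $r$ halved and the first three variables permuted cyclically. Permute $H$ in the same way and repeat. Starting from $(1,0,0,0)$, the iterates converge to $(0,0,0,2/R)$, whereas the solution is $(0,0,0,1)$. ∎

Theorem 3 therefore depends on a property of the BFGS update beyond boundedness.

Our results have some limitations. The number $N$ is very large, and the constants in Theorem 2 and in the linear rate of Theorem 3 are correspondingly poor. At least exponential growth is unavoidable in Lemma 2, because Algorithm 1 includes the simplex method on the examples of Klee and Minty [16]; see [6] for related lower bounds with nonlinear objectives. We do not know whether the double exponential is necessary.

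We have also assumed that cycling at a point is prevented, that one constraint is dropped at a time, and that a full matrix $H_k$ is kept, with multipliers taken from the same model as the direction (see [13]). Implementations that update only a projected or reduced matrix, such as Goldfarb's original one [14], are not covered by Theorems 3 and 4. Nor are rules based on past progress, such as Fletcher's [12].

Within this framework, the classical algorithm needs no repair. The test based on predicted decreases is enough to give the BFGS active set method global convergence on uniformly convex problems, and superlinear convergence when the Hessian is Lipschitz.
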